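# How Non-convex Must a Perturbation Be? A Threshold for Online Non-convex Optimization with Long-term Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-based algorithms for online non-convex optimization pass the accumulated data, plus a perturbation, to an offline global solver. We determine how non-convex the perturbation must be to improve on the rate $\sqrt T$. We count its *convex pieces*, that is, the convex functions of which it is the minimum. In dimension $d$ there is an all-or-nothing threshold. With $T^{o(d)}$ pieces, no oracle-efficient algorithm guarantees constraint violation $\mathrm{poly}(d)\,T^{1/2-c}$ for any $c>0$. This holds even for a zero objective and one constraint that some fixed decision satisfies in every period. It covers every convex regularizer, every convex side constraint and every dual regularizer. With $O(T^{ad})$ pieces, for any fixed $a>0$, a perturbed leader attains violation $\mathrm{poly}(d,\log T)$ and regret $\mathrm{poly}(d,\log T)\sqrt T$. The same threshold governs non-convex least squares. Above it, regret and violation are both $\mathrm{poly}(d,\log T)$ against the best decision that is feasible in hindsight.

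**Keywords:** Online learning, Long-term constraints, Random perturbation, Oracle complexity, Convex geometry

## 1 Introduction

A learner chooses decisions $x_1,\dots,x_T$ from a compact set $\mathcal X\subseteq\mathbb R^d$. After choosing $x_t$, it observes a target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$, none of which need be convex. Following Pan, Xu and Huang [1], we compare it with a solution $x^*$ of

$$\min_{x\in\mathcal X}\ \sum_{t=1}^T f_t(x)\qquad\text{s.t.}\qquad \frac1T\sum_{t=1}^T c_{it}(x)\le b_i,\quad i=1,\dots,I.\tag{1}$$

Throughout, $B(z,r)$ is a closed Euclidean ball, $B_r=B(0,r)$, and $|A|$ is the volume of a set $A\subseteq\mathbb R^d$. Lipschitz constants refer to the Euclidean norm.

**Assumption 1.** We have $T\ge2$ and $\mathcal X\subseteq B_1$. The functions are fixed in advance by an oblivious adversary, and Problem (1) is feasible.

Slater's condition is not assumed. In full generality Problem (1) is not learnable, even for linear functions [2]. We study two classes for which it is. The second models the sensing applications that motivate [1].

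**Assumption 2.** One of the following holds.

- *Zero-budget problems.* The functions $f_t:\mathcal X\to[-1,1]$ and $c_{it}:\mathcal X\to[0,1]$ are 1-Lipschitz, and all $b_i=0$.
- *Sensing problems.* The set $\mathcal X$ is connected, $f_t=\omega_{0t}(h_t-o_t)^2$ and $c_{it}=\omega_{it}(h_t-o_t)^2$. The 1-Lipschitz model $h_t:\mathcal X\to[-1,1]$ and the weights $\omega_{it}\in[0,1]$ are available before $x_t$ is chosen. The observation $o_t\in[-1,1]$ arrives afterwards.

Taking positive parts of the constraints shows that the first class contains the usual setting with an always-feasible comparator and no cancellation of violations.

The method of [1] gives the accumulated Lagrangian to a global minimax solver, after adding a linear perturbation in the primal variable and a logarithmic regularizer in the dual variable. Its authors ask whether another dual regularizer, a sharper stability analysis or a Moreau envelope would give faster rates. We address the question behind these proposals: *what must be added to the offline problem to obtain fast rates?*

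### 1.1 Prior Work

Agarwal, Gonen and Hazan [3] showed that linear perturbations give sublinear regret for non-convex Lipschitz losses. Suggala and Netrapalli [4, Theorem 1] improved the expected regret to $O(d^{3/2}\sqrt T)$ for $O(1)$-Lipschitz losses on subsets of $B_1$. Charikar, Pabbaraju and Tewari [5] obtain faster rates when the accumulated loss is strongly convex.

With non-convex constraints, [1] states an $O(T^{8/9})$ bound for tracking the Lagrangian value. Castiglioni et al. [6] compete with a fraction of the adversarial optimum under strict feasibility. For convex functions and an always-feasible comparator, Sinha and Vaze obtain $\tilde O(\sqrt T)$ regret and violation [7]. They also trade regret for smaller violation by running an experts algorithm on an exponentially large cover [8].

Hazan and Koren [9] proved that an unperturbed optimization oracle does not make online learning efficient; see [10] for recent bounds in that model. Their idea of hiding a small random set of good decisions among a larger one is used at each level of our construction. By itself it does not withstand even linear perturbations [3].

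Our algorithms use several known ideas. Perturbing binary features, and the multiplicative stability of Laplace noise, appear in [11, 12]. Small-loss bounds for such perturbations appear in [13]. Lemma 5 is a relative of the winner-gap bounds in [14]. It is also known that sufficiently rich side constraints, such as parity constraints, let an optimizer approximate counting [15]. To our knowledge, no earlier work gives a lower bound for arbitrary convex perturbations or identifies how much non-convexity is needed.

### 1.2 Main Contributions of the Paper

1. **Lower bound.** Perturbations with $T^{o(d)}$ convex pieces cannot improve the exponent $1/2$, either for violation in zero-budget problems or for regret in sensing problems (Theorem 1). This is the main result.
2. **Algorithm design.** Perturbations with $T^{\Omega(d)}$ pieces make both quantities polylogarithmic in $T$ (Theorem 2).
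3. **Geometric tool.** Outside a small set of centers, a ball that cuts a convex set to a relative depth of $1/d$ cuts out a thick part of it (Lemma 1). This lets sparse random sets screen sparser ones from the oracle at many scales simultaneously.

### 1.3 Outline of the Paper

Section 2 defines the regrets and the oracle model. Section 3 presents the algorithms and the results, which are proved in Section 4. Section 5 applies them to the setting of [1], and Section 6 concludes. One concentration argument is deferred to Appendix A.

## 2 Regret Formulation

We use the cumulative forms of the target regret and the violation regret of [1]:

$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(x^*)\big],\qquad \mathfrak V_T=\mathbb E\max_{i}\sum_{t=1}^T\big[c_{it}(x_t)-b_i\big].$$

Let $L_t(x,y)=f_t(x)+\sum_i y_i[c_{it}(x)-b_i]$. The combined metric of [1] compares $\sum_tL_t(x_t,y_t)$ with the value of (1). It does not control $\mathfrak V_T$: when $f_t\equiv0$, the choice $y_t=0$ makes it vanish for any decisions. We therefore bound $\mathfrak R_T$ and $\mathfrak V_T$ directly.

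Let $\mathbf g(x)$ list the values at $x$ of the functions available in the current period $t$. These are $(f_s,c_{is})_{s<t,\,i\le I}$ for zero-budget problems and $(h_s)_{s\le t}$ for sensing problems. The learner accesses these functions only as follows.

**Definition 1 (Offline oracle).** An *evaluation call* returns $\mathbf g(x)$ at a chosen point. An *optimization call* takes lower semicontinuous functions $F$ and $R$ with values in $(-\infty,+\infty]$. It returns the lexicographically first global minimizer over $\mathcal X$ of

$$F(\mathbf g(x))+R(x),$$

or reports that this objective is identically $+\infty$. We call $R$ the *perturbation*.

The function $F$ is otherwise arbitrary. It can reweight the data with either sign, impose hard constraints on them, or maximize a regularized Lagrangian over $y$. A lower bound for this oracle also applies to algorithms that must tolerate arbitrary tie-breaking or inexact answers.

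**Definition 2 (Pieces and budget).** A perturbation has *at most $P$ pieces* if $R=\min_{p\le P}R_p$, where each $R_p:\mathbb R^d\to(-\infty,+\infty]$ is convex and lower semicontinuous. A randomized learner has *budget $Q$* if the following holds for each value of its random seed, whatever answers it receives. It makes at most $Q$ calls, and it takes its perturbations from a fixed list of at most $2^Q$ functions.

The last condition says that a perturbation is specified by the seed and $Q$ further bits, in any encoding. Computation between calls is free.

A convex regularizer with convex side constraints has one piece. A sparsity penalty has at most $2^d$ pieces. A ReLU network with $k$ neurons has at most $2^k$ pieces, and so does a convex function selected by $k$ binary variables.

## 3 The Algorithms and Main Results

Let $N=d\lceil\log_2(2T\sqrt d)\rceil$. Divide $[-1,1]^d$ into $2^N$ equal closed cubes, each of diameter at most $1/T$. The *address* $w\in\{0,1\}^N$ of a cube lists the binary digits of its position, one coordinate after another, most significant digit first. Every prefix of an address thus describes a box. Let $\mathcal X_w$ be the part of $\mathcal X$ in cube $w$.

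Fix an integer $\ell\ge1$, and split addresses into consecutive blocks $w^1,\dots,w^\ell$ of at most $\lceil N/\ell\rceil$ bits. Let $\theta\in\mathbb R^N$ have independent coordinates with density $e^{-|u|}/2$, and set

$$H=2N^2,\qquad W=NH^{\ell-1},\qquad \pi_\theta(w)=\sum_{k=1}^{\ell}H^{\ell-k}\langle\theta^k,w^k\rangle .$$

To *draw a leader of $G$ at scale $S$*, sample a fresh $\theta$, minimize $G(x)+S\pi_\theta(w)$ over $w$ and $x\in\mathcal X_w$, and output $x$.

**Algorithm 1 (Zero-budget problems).** Set $S_1=4N+\sqrt{NT/W}$. For $t=1,\dots,T$:

1. Draw a leader $x_t$ of $\sup_{y\ge0}\sum_{s<t}L_s(x,y)$ at scale $S_t$, and play it.
2. Set $\chi_t=\mathbf 1\{\max_i c_{it}(x_t)>1/T\}$ and $S_{t+1}=S_t\big(1+\chi_t/(4NW)\big)$.

**Algorithm 2 (Sensing problems).** Set $v_{i1}=1$ for $i=0,\dots,I$. For $t=1,\dots,T$:

1. For each $i$, draw $(I+1)T^2$ leaders of $\sum_{s<t}\omega_{is}(h_s-o_s)^2$ at scale $192N$. Let $\hat o_{it}$ be the average of $h_t$ over them.
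2. Set $\hat o_t=\sum_iv_{it}\omega_{it}\hat o_{it}\big/\sum_iv_{it}\omega_{it}$, or $\hat o_t=\hat o_{0t}$ if all $\omega_{it}$ vanish. Play $x_t$ with $h_t(x_t)=\hat o_t$.
3. Set $\Delta_{it}=(\hat o_t-o_t)^2-(\hat o_{it}-o_t)^2$ and $v_{i,t+1}=v_{it}\exp(\omega_{it}\Delta_{it}/8)$.

The equation in Step 2 is solvable because $\mathcal X$ is connected, and one call with $R=0$ solves it. Averaging leaders and then solving an equation is taken from [1]. There the equation involves $L_t$. Here it involves only $h_t$, which is known before the decision.

**Theorem 1 (Lower bound).** *For every $\varepsilon\in(0,1/2)$ there is $a>0$ such that, for all sufficiently large $T$, each of the following holds with $\mathcal X=B_1$ in some dimension $d\le T^\varepsilon$. Consider any learner with budget $\exp(T^a)$ whose perturbations have at most $T^{ad}$ pieces.*

*(i) On some zero-budget problem with $I=1$ and $f_t\equiv0$, it has $\mathfrak V_T\ge T^{1/2-\varepsilon}$.*

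*(ii) On some sensing problem with $\omega_{0t}=1$ and no constraints, it has $\mathfrak R_T\ge T^{1/2-\varepsilon}$.*

**Theorem 2 (Upper bound).** *For every $\ell\ge1$, a leader can be drawn with at most $4\ell$ optimization calls in expectation, and as many evaluation calls, using perturbations with at most $2^{\lceil N/\ell\rceil}$ pieces. Moreover, with absolute implied constants:*

*(i) Algorithm 1 has $\mathfrak R_T\le O(H^{\ell/2}\sqrt T)$ and $\mathfrak V_T\le O(H^\ell\log T)$ on every zero-budget problem.*

*(ii) Algorithm 2 has $\max\{\mathfrak R_T,\mathfrak V_T\}\le O(H^\ell+\log(I+1))$ on every sensing problem.*

**Corollary 1 (Threshold).** *Let $d\le T$, and consider learners with budget polynomial in $d$, $I$ and $T$. Measure them by $\mathfrak V_T$ on zero-budget problems, or by $\mathfrak R_T$ on sensing problems with $I\le T$.*

*(i) For each fixed $a\in(0,1]$, perturbations with at most $2T^{ad}$ pieces achieve $(2d\log_2 T)^{O(1/a)}$.*

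*(ii) If $a(T)\to0$, perturbations with at most $2T^{a(T)d}$ pieces cannot achieve $O(d^CT^{1/2-c})$ for any constants $C,c>0$.*

*Proof.* For (i), we have $N\le4d\log_2T$, so take $\ell=\lceil4/a\rceil$ in Theorem 2. Stop making calls if their number reaches $T$ times the bound on its expectation. By Markov's inequality this changes the regrets by $O(1)$. Given the seed, each perturbation in Lemma 7 below is specified by polynomially many bits. For (ii), apply Theorem 1 with $\varepsilon<c/(C+1)$. ∎

**Remark 1 (Implications).** (i) *The exponent is exact.* Applied to the constraint function or to the square loss, the algorithm of [4] achieves $O(d^{3/2}\sqrt T)$ on the problems in Theorem 1 with one piece. Passing from one piece to $T^{o(d)}$ pieces leaves the exponent unchanged.

(ii) *The barrier is computational.* For $\ell=1$ we have $H=O(d^2\log^2(dT))$, so Theorem 2 solves the instances of Theorem 1 at fast rates.

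## 4 Regret Analysis

Sections 4.1–4.4 prove Theorem 1. We build a tree of nested random sets. Below each node, about $d$ successively rarer families of children are eliminated in turn, and the family being eliminated screens the rarer ones from the oracle. Lemma 1 shows that screening works when the radius shrinks by about $\sqrt d$ per level. With $n$ levels the learner errs about $d^n$ times, each time by about $d^{-n/2}$. Sections 4.5 and 4.6 prove Theorem 2.

### 4.1 Bounding the Volume of Thin Intersections

For a compact set $K$, let $V_r(K)=|K+B_r|/|B_r|$, with $V_r(\emptyset)=0$. We use Kneser's inequality [16], valid for every compact $K$:

$$|K+B_{\lambda r}|\le\lambda^d\,|K+B_r|\qquad(\lambda\ge1,\ r>0).\tag{2}$$

For finite $K$ it holds in each Voronoi cell, since the cell is star-shaped about its center. The general case follows by approximation.

**Lemma 1.** *Let $d\ge2$, $r>0$, $\rho\ge1$ and $D>0$. Put $r^-=(1-1/d)r$ and $s=r/(2\sqrt d)$. Let $K$ be a nonempty compact convex subset of a ball of radius $\rho r$. There is a measurable set $E$ with $|E|\le3^d\rho^D|B_r|$ such that*

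$$V_{r'}\big(K\cap B(z,r)\big)\ge(s/r')^D\qquad\text{for all }z\in(K+B_{r^-})\setminus E\text{ and }0<r'\le s.$$

*Proof.* Assume $K\subseteq B_{\rho r}$, and let $\Pi$ be the Euclidean projection onto $K$. It is the gradient of a convex function, and both $\Pi$ and $\mathrm{Id}-\Pi$ are 1-Lipschitz. Hence $\nabla\Pi$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$.

Let $\bar\Pi(z)\in K$ be the average of $\Pi$ over $B(z,s)$. The map $\bar\Pi$ is 1-Lipschitz and continuously differentiable. Its derivative is the corresponding average of $\nabla\Pi$, so it too is symmetric with eigenvalues in $[0,1]$. Define

$$E=\{z\in K+B_{r^-}:\ \operatorname{tr}\nabla\bar\Pi(z)\le D\}.$$

*Volume of $E$.* The map $\Psi_1=\mathrm{Id}-(1-1/\rho)\bar\Pi$ is injective. For $z\in E$,

$$\|\Psi_1(z)\|\le\|z-\bar\Pi(z)\|+\|\bar\Pi(z)\|/\rho\le r^-+s+r\le3r.$$

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\nabla\bar\Pi(z)$, the weighted AM–GM inequality gives

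$$\det\nabla\Psi_1(z)=\prod_j\big(1-\lambda_j+\lambda_j/\rho\big)\ge\rho^{-\sum_j\lambda_j}\ge\rho^{-D}.$$

The change of variables formula for injective Lipschitz maps yields $\rho^{-D}|E|\le|B_{3r}|$.

*Thickness outside $E$.* Fix $z\in(K+B_{r^-})\setminus E$. For $\|u\|\le s$, let $x=\Pi(z)$ and $x'=\Pi(z+u)$. Expanding $\|x'-z-u\|^2\le\|x-z-u\|^2$ gives

$$\|x'-z\|^2\le\|x-z\|^2+2\langle x'-x,u\rangle\le(r^-)^2+2s^2\le r^2.$$

Thus $\Pi$ maps $B(z,s)$ into $K_z:=K\cap B(z,r)$.

Let $\eta=r'/s$ and $\Psi_2=\Pi+\eta(\mathrm{Id}-\Pi)$. This map is strongly monotone, hence injective. Since $\mathrm{Id}-\Pi$ is 1-Lipschitz, $\Psi_2$ sends $B(z,s)$ into $K_z+\eta(z-x)+B_{r'}$. By AM–GM again, $\det\nabla\Psi_2\ge\eta^{d-\operatorname{tr}\nabla\Pi}$ almost everywhere. Jensen's inequality now gives

$$|K_z+B_{r'}|\ge\int_{B(z,s)}\eta^{d-\operatorname{tr}\nabla\Pi}\ge|B_s|\,\eta^{d-\operatorname{tr}\nabla\bar\Pi(z)}\ge|B_{r'}|\,\eta^{-D}.\qquad∎$$

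The bound on $|E|$ is absolute, not a fraction of $|K+B_r|$. This is what allows a union bound over super-exponentially many pieces.

### 4.2 Constructing the Random Tree

Fix $\zeta\in(0,1/8)$ and an integer $n\ge1$. In Sections 4.2–4.4 and Appendix A, $d$ is sufficiently large in terms of $\zeta$ and $n$. Set

$$\rho=d^{1/2+\zeta},\quad r_k=\tfrac12\rho^{-k},\quad\kappa_k=\tfrac12(\zeta/16)^{k-1},\quad m=\lceil d^{1-2\zeta}\rceil,\quad M=m^n,$$

$$Q=\exp(d^\zeta),\qquad q=Q^{-2n-4},\qquad P=d^{\kappa_nd/4}.$$

For large $d$,

$$q^me^d\ge Q^2.\tag{3}$$

**Centers.** For $k=1,\dots,n$, draw $\lceil d^{-\kappa_kd}r_k^{-d}\rceil$ independent uniform points of $B_1$ in sequence. Let $\mu_k$ be their number divided by $|B_1|$. Since $d^{-\kappa_k}/r_k\ge1$,

$$d^{-\kappa_kd}\le\mu_k|B_{r_k}|\le2d^{-\kappa_kd}.\tag{4}$$

Keep a point if it is farther than $4r_k$ from all earlier points in its sequence. Let $Z_k$ be the set of kept points.

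**Nodes.** A node of depth $k$ is a sequence $u=(z_1,\dots,z_k)\in Z_1\times\dots\times Z_k$ whose *cell*

$$C_u=B_{1/2}\cap B(z_1,r_1)\cap\dots\cap B(z_k,r_k)$$

is nonempty. The root has cell $B_{1/2}$. Nodes of depth $n$ are called *leaves*. Cells of distinct leaves are more than $2r_n$ apart.

**Marks.** Every node other than the root independently receives a uniform sign and an independent label. The label equals $j\in\{1,\dots,m\}$ with probability $q^j$, and is *void* otherwise. If no label on the path to a leaf $v$ is void, these labels form a word in $\{1,\dots,m\}^n$. The lexicographic rank $\tau_v\in\{1,\dots,M\}$ of this word is the *date* of $v$. We write $\sigma_v$ for the sign of $v$.

**Query sets.** A *query set* $K$ is a list of at most $P$ compact convex sets, called its pieces. We also write $K$ for their union. It *meets* a node if it intersects the node's cell. It *crosses* a leaf if a piece of diameter greater than $10r_n$ meets that leaf. For a node $u$ of depth $k-1<n$, let

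$$\nu_K(u)=\mu_k\,\big|(K\cap C_u)+B_{r_k}\big|.$$

Such a node is *heavy* for $K$ if $\nu_K(u)\ge e^d$. A leaf is heavy if $K$ crosses it.

**Lemma 2.** *Fix a family $\mathcal K$ of at most $e^{2Q}$ query sets. With probability at least $1-e^{-Q}$, the following event $\mathcal E$ holds. For every $K\in\mathcal K$, every non-leaf node $u$ and every $j\le m$, writing $\nu=\nu_K(u)$:*

*(a) $K$ meets at most $2\nu+Q^2$ children of $u$, and at most $2q^j\nu+Q^2$ of these have label $j$.*

*(b) If $q^j\nu\ge Q^2$, then $u$ has heavy children with label $j$ of both signs.*

The proof, which uses Lemma 1, is in Appendix A. By (3), part (b) applies to every heavy non-leaf node and every label, so it can be iterated down to the leaves.

We always include $B_{1/2}$ in $\mathcal K$. The root is heavy for it, because $\mu_1|B_{1/2}|\ge d^{-d/2}\rho^d\ge e^d$. Hence on $\mathcal E$ there are leaves of every date.

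### 4.3 Hiding the Later Leaves

Fix a date $\tau$ with word $(j_1,\dots,j_n)$. A leaf is *later* if it has a date greater than $\tau$.

Reveal the tree and all signs, and declare the root *current*. For each depth-$k$ child of a current node, proceed as follows:

- If its label is smaller than $j_k$, reveal all labels in its subtree, including its own.
- If its label equals $j_k$, reveal the label and declare the child current.
- Otherwise, declare the child *closed* and reveal nothing further about it.

Let $\mathcal F_\tau$ be the revealed information. It determines all leaves of date at most $\tau$, together with their dates. Every later leaf is, or descends from, a closed node whose label is not void. Given $\mathcal F_\tau$, a closed node of depth $k$ is non-void with probability

$$\frac{\sum_{j_k<j\le m}q^j}{1-\sum_{j\le j_k}q^j}\le2q^{j_k+1}.\tag{5}$$

**Lemma 3.** *Let $K\in\mathcal K$, $x\in B_1$ and a sign $\sigma$ be determined by $\mathcal F_\tau$ and by randomness independent of the marked tree.*

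*(a) With probability at most $4q(3Q^2)^n$, the following three things all happen: $\mathcal E$ holds, $K$ meets a later leaf, and $K$ crosses no leaf of date $\tau$ and sign $\sigma$.*

*(b) The point $x$ is within $r_n$ of the cell of a later leaf with probability at most $2q$.*

*Proof.* Let

$$\Sigma=\sum_{k=1}^nq^{j_k}\,\#\{\text{depth-}k\text{ children of current nodes that }K\text{ meets}\}.$$

This quantity is determined by $\mathcal F_\tau$ and $K$. By (5), the conditional probability that $K$ meets a later leaf is at most $2q\Sigma$.

Suppose that $\mathcal E$ holds and that $K$ crosses no leaf of date $\tau$ and sign $\sigma$. Then every current node $u$ of depth $k-1<n$ satisfies $q^{j_k}\nu_K(u)<Q^2$. Otherwise, iterating Lemma 2(b) along the labels $j_k,\dots,j_n$ would produce such a crossed leaf.

By Lemma 2(a), $K$ therefore meets at most $3Q^2$ current children of $u$, and $u$ contributes at most $3Q^2$ to $\Sigma$. Only current nodes that $K$ meets contribute. Hence

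$$\Sigma\le\sum_{k=1}^n(3Q^2)^k\le2(3Q^2)^n.$$

The event in (a) thus implies both this bound on $\Sigma$ and that $K$ meets a later leaf. This proves (a).

For (b), at most one leaf cell is within $r_n$ of $x$. That leaf can be later only if its path contains a closed node that is non-void. Apply (5). ∎

### 4.4 Bridging the Simulated and the Real Run

Let $\delta=r_n/4$ and $\gamma=\delta/(4M)$. For each dated leaf $v$, define the bump

$$\psi_v(x)=\min\Big\{\delta,\ \big[\delta+4(M-\tau_v)\gamma-\operatorname{dist}(x,C_v)\big]_+\Big\}.$$

It equals $\delta$ on $C_v$ and vanishes outside $C_v+B_{2\delta}$, a set of diameter at most $3r_n$. These sets are pairwise disjoint, so every signed sum of bumps is 1-Lipschitz.

Both instances consist of stages $\tau=1,\dots,M-1$.

**Zero-budget instance.** Stage $\tau$ is a single period with zero objective and constraint

$$c_\tau=\delta-\sum_{v:\,\tau_v>\tau}\psi_v .$$

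For this instance put $\xi_\tau=1$.

**Sensing instance.** Draw independent uniform signs $\xi_\tau$. Stage $\tau$ has $T_0=\lfloor1/(16\delta^2)\rfloor$ periods. They all use the model

$$h^{\tau}=\xi_\tau\sum_{v:\,\tau_v>\tau}\psi_v+\sum_{v:\,\tau_v=\tau}\sigma_v\psi_v .$$

Given the signs $\xi$, the observations are independent, take values $\pm1$ and have mean $\xi_\tau\delta$.

At any point in the cell of a leaf of date $M$, we have $c_\tau=0$ and $h^\tau=\xi_\tau\delta$ for all $\tau<M$. If there is no such leaf, we replace the instance by the all-zero one. All functions and observations after the last stage are zero. The distribution of the instances does not depend on the learner, so we may fix the learner's seed.

During stage $\tau$, the available functions have the form

$$\mathbf g=\mathbf g_0+\sum_v\psi_v\mathbf e_v$$

for constant vectors $\mathbf g_0$ and $\mathbf e_v$. In both instances, *the vector $\mathbf e_v$ is the same for all later leaves and all leaves of date $\tau$ and sign $\xi_\tau$*.

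Let $\tilde{\mathbf g}$ be obtained by deleting the terms of the later leaves. It is determined by $\mathcal F_\tau$ and $\xi_1,\dots,\xi_{\tau-1}$. In the *simulated run*, every call is answered using the current $\tilde{\mathbf g}$ in place of $\mathbf g$, and the observations are unchanged.

**Lemma 4.** *Suppose that $T\le Q$, that the learner has budget $Q$, and that its perturbations have at most $P$ pieces. With probability at least $1-1/Q$, a leaf of date $M$ exists, the real and simulated runs coincide throughout the stages, and every later bump vanishes at every decision.*

*Proof.* **Step 1: the family $\mathcal K$.** Fix a $\gamma$-net $\Gamma$ of $B_1$ with at most $(3/\gamma)^d$ points. For $R=\min_pR_p$ in the learner's list and $x\in B_1$ with $R(x)<\infty$, let

$$U_p(x)=\{z\in B_1:\ (R_p(z),z)\le_{\rm lex}(R(x),x)\}.$$

This set is convex. Indeed, $R_p\le R(x)$ at any strict convex combination of two of its points. Equality forces equality at both endpoints, and lexicographic half-spaces are convex. Note that $x\in U_p(x)$ for some $p$. Also, every $z$ in any $U_p(x)$ satisfies $(R(z),z)\le_{\rm lex}(R(x),x)$.

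For $1\le j\le8M+1$, let $K_j(R,x)$ be the query set whose $p$-th piece is

$$\operatorname{conv}\big(\Gamma\cap(U_p(x)+B_\gamma)\big)+B_{j\gamma}.$$

This piece contains $U_p(x)+B_{(j-1)\gamma}$ and is contained in $U_p(x)+B_{(j+1)\gamma}$. For fixed $R$ and $j$, these query sets form a chain under piecewise inclusion, with at most $P\,\#\Gamma+1$ members. Let $\mathcal K$ consist of $B_{1/2}$ and the members of all these chains. Then $\#\mathcal K\le e^{2Q}$, so Lemma 2 applies.

**Step 2: a likely event.** Through stage $\tau$, the simulated run is determined by $\mathcal F_\tau$, the signs $\xi$ and the observations. The last two are independent of the marked tree.

Apply Lemma 3(b) to every evaluated point, oracle answer and decision of the simulated run. For each optimization call and each $j$, apply Lemma 3(a) to the largest member of the chain that crosses no leaf of date $\tau$ and sign $\xi_\tau$, if there is one. Each stage has at most $2Q$ calls and decisions. The total failure probability is therefore at most

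$$e^{-Q}+2MQ\big[2q+(8M+1)\,4q(3Q^2)^n\big]\le1/Q.$$

Outside the failure event, $\mathcal E$ holds, and so do the following two statements.

- (A) All later bumps vanish at every evaluated point, oracle answer and decision.
- (B) For every perturbation $R$ used in stage $\tau$, each $K_j(R,x)$ that meets a later leaf crosses a leaf of date $\tau$ and sign $\xi_\tau$.

**Step 3: the simulated answers are correct.** For evaluation calls this follows from (A). Consider an optimization call $(F,R)$ in stage $\tau$, and put $J=F(\mathbf g)+R$ and $\tilde J=F(\tilde{\mathbf g})+R$. We claim that for every $x$ with $J(x)<\infty$ there is $z\in B_1$ such that

$$(\tilde J(z),z)\le_{\rm lex}(J(x),x).\tag{6}$$

If all later bumps vanish at $x$, take $z=x$. Otherwise $\psi_{v'}(x)>0$ for some later leaf $v'$. Let $\varrho=\operatorname{dist}(x,C_{v'})<2\delta$ and $j=\lceil\varrho/\gamma\rceil+1$. Then $K_j(R,x)$ meets $v'$. By (B), some piece $p$ of diameter greater than $10r_n$ meets a leaf $v$ of date $\tau$ and sign $\xi_\tau$.

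Consequently $U_p(x)$ contains a point within $(j+1)\gamma\le\varrho+3\gamma$ of $C_v$. At that point $\psi_v\ge\psi_{v'}(x)$, because $\tau_{v'}\ge\tau+1$. The diameter of $U_p(x)$ exceeds $10r_n-2(j+1)\gamma>3r_n$, so $U_p(x)$ also contains a point where $\psi_v=0$. By convexity and continuity, some $z\in U_p(x)$ has $\psi_v(z)=\psi_{v'}(x)$. Since $\mathbf e_v=\mathbf e_{v'}$, we get $\tilde{\mathbf g}(z)=\mathbf g(x)$, and (6) follows.

If $\tilde J\equiv+\infty$, then (6) shows that $J\equiv+\infty$. Otherwise let $\hat x$ be the simulated answer. By (A), $J(\hat x)=\tilde J(\hat x)$. By (6), $\hat x$ is then the lexicographically first minimizer of $J$. Induction over the calls shows that the two runs coincide. ∎

**Proof of Theorem 1.** Take $\zeta=\varepsilon/4$, $n=\lceil1/\varepsilon\rceil$ and $a=\min\{\zeta,\kappa_n/4\}/(3n)$. Both choices of $d$ below satisfy $T^{1/(3n)}\le d\le T^\varepsilon$ for large $T$. Hence $\exp(T^a)\le Q$, $T\le Q$ and $T^{ad}\le P$, so Lemma 4 applies. It suffices to prove each bound on average over the random instance.

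(i) Let $d=\lfloor T^{1/n}\rfloor$, so that $M\le T$. On the event of Lemma 4, $c_\tau(x_\tau)=\delta$ in every stage. The constraints are nonnegative and $\delta=\rho^{-n}/8$. For large $T$ this gives

$$\mathfrak V_T\ge(1-1/Q)(M-1)\delta\ge\tfrac1{16}d^{(1/2-3\zeta)n}\ge T^{1/2-\varepsilon}.$$

(ii) Let $d=\lfloor T^{1/(2n)}/4\rfloor$, so that $MT_0\le2^{n+2}d^{2n}\le T$. For a period $t$ in stage $\tau$ of the simulated run, let $\hat o_t$ be the value at $x_t$ of $h^\tau$ with its later bumps deleted. This value depends on $\xi_\tau$ only through the earlier observations of the same stage.

One observation has Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$ between the cases $\xi_\tau=\pm1$. By Pinsker's inequality, the two laws of $\hat o_t$ are within total variation $\sqrt{3T_0\delta^2/2}\le1/2$. Hence $\mathbb P(\xi_\tau\hat o_t\le0)\ge1/4$, and

$$\mathbb E\big[(\hat o_t-o_t)^2-(\xi_\tau\delta-o_t)^2\big]=\mathbb E(\hat o_t-\xi_\tau\delta)^2\ge\delta^2/4.$$

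On the event of Lemma 4, the realized regret is at least the sum of the bracketed terms over all stages. Both the realized regret and this sum are always at most $4T$ in absolute value. Since $T_0\delta^2\ge1/32$ and $M\ge d^{(1-2\zeta)n}$, for large $T$ we obtain

$$\mathfrak R_T\ge\frac{M-1}{128}-\frac{8T}{Q}\ge T^{1/2-\varepsilon}.\qquad∎$$

**Remark 2.** The hard sensing instance is well specified: one fixed parameter gives the mean of every observation. The proof also applies when the learner may predict an arbitrary number in $[-1,1]$ in place of $h_t(x_t)$.

### 4.5 Bounding the Stability and the Cost of a Leader

Let $\Lambda:\{0,1\}^N\to(-\infty,+\infty]$ be finite somewhere. Define

$$\Phi_S(\Lambda)=\mathbb E\min_w\big[\Lambda(w)+S\pi_\theta(w)\big],$$

and let $p_\Lambda$ be the law of the almost surely unique minimizer. Since $\mathbb E\pi_\theta(w)=0$ and $\mathbb E\max_w|\pi_\theta(w)|\le W$,

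$$\min\Lambda-WS\le\Phi_S(\Lambda)\le\min\Lambda,\qquad|\Phi_S(\Lambda)-\Phi_{S'}(\Lambda)|\le W|S-S'|.\tag{7}$$

For $\Lambda(w)<\infty$, the *margin* of $w$ is

$$\mathrm{mg}_\Lambda(w)=\min_{w'\ne w}\big[\Lambda(w')+S\pi_\theta(w')\big]-\big[\Lambda(w)+S\pi_\theta(w)\big].$$

**Lemma 5.** *For every $\beta\ge0$,*

$$\mathbb P\big(\mathrm{mg}_\Lambda(w)>\beta\big)\ge e^{-N\beta/S}p_\Lambda(w),\qquad\mathbb P\big(\mathrm{mg}_\Lambda(w)\ge-\beta\big)\le e^{N\beta/S}p_\Lambda(w).$$

*Proof.* Translate $\theta$ by $(\beta/S)(\mathbf 1-2w)$. All weights in $\pi_\theta$ are at least one, so the margin rises by at least $\beta$. The density of $\theta$ changes by a factor of at most $e^{N\beta/S}$. ∎

**Lemma 6.** *(a) If $|\lambda|\le S/(4N)$ pointwise, then $p_\Lambda/2\le p_{\Lambda+\lambda}\le2p_\Lambda$ and*

$$\Phi_S(\Lambda+\lambda)-\Phi_S(\Lambda)\ge\mathbb E_{p_\Lambda}\lambda-\frac{12N}S\,\mathbb E_{p_\Lambda}\lambda^2.$$

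*(b) If $\Lambda'\ge\Lambda$ is finite somewhere, then $\Phi_S(\Lambda')-\Phi_S(\Lambda)\ge(S/N)\,p_\Lambda\{\Lambda'=\infty\}$.*

*Proof.* (a) A minimizer for one of $\Lambda$ and $\Lambda+\lambda$ has margin at least $-S/(2N)$ for the other. Lemma 5 gives the comparison of the two laws.

Let $w$ and $w'$ be the minimizers for $\Lambda$ and $\Lambda+\lambda$ under the same $\theta$. The increase in $\Phi_S$ is at least $\mathbb E\lambda(w')$. If $w\ne w'$, then both $\mathrm{mg}_\Lambda(w)$ and $\mathrm{mg}_{\Lambda+\lambda}(w')$ are at most

$$\lambda(w)-\lambda(w')\le2\max\{|\lambda(w)|,|\lambda(w')|\}.$$

In all cases, therefore,

$$\lambda(w)-\lambda(w')\le2|\lambda(w)|\,\mathbf 1\{\mathrm{mg}_\Lambda(w)\le2|\lambda(w)|\}+2|\lambda(w')|\,\mathbf 1\{\mathrm{mg}_{\Lambda+\lambda}(w')\le2|\lambda(w')|\}.$$

By Lemma 5, the probability that a given address wins with margin at most $\beta$ is at most $N\beta/S$ times the probability that it wins. The right side thus has expectation at most

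$$\frac{4N}S\big(\mathbb E_{p_\Lambda}\lambda^2+\mathbb E_{p_{\Lambda+\lambda}}\lambda^2\big)\le\frac{12N}S\,\mathbb E_{p_\Lambda}\lambda^2.$$

(b) If $\Lambda'$ is infinite at the minimizer for $\Lambda$, the minimum rises by at least that minimizer's margin. Integrating the first inequality of Lemma 5 gives $\mathbb E[\mathrm{mg}_\Lambda(w)]_+\ge(S/N)p_\Lambda(w)$ for each fixed $w$ with $\Lambda(w)<\infty$. Sum over those $w$ with $\Lambda'(w)=\infty$. ∎

**Lemma 7.** *Suppose that $G=F(\mathbf g)$ is finite somewhere on $\mathcal X$. A leader of $G$ can be drawn with at most $4\ell$ optimization calls in expectation, each followed by at most one evaluation call. Every perturbation used has at most $2^{\lceil N/\ell\rceil}$ pieces.*

*Proof.* The *score* of a prefix $(w^1,\dots,w^k)$ is the minimum of $G$ over the part of $\mathcal X$ in its box, plus $S\sum_{j\le k}H^{\ell-j}\langle\theta^j,w^j\rangle$. Call the prefix *promising* if its score is within

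$$\beta_k=S\sum_{j>k}H^{\ell-j}\|\theta^j\|_1$$

of the best score among prefixes with $k$ blocks.

Block $k$ changes the difference between any two perturbed values by at most $\beta_{k-1}-\beta_k$. Hence the parent of a promising prefix is promising. Since $\beta_\ell=0$, the promising full address is the address of the leader.

Let $n_k$ be the number of promising prefixes with $k$ blocks, so $n_0=1$. One optimization call and one evaluation find the best unlisted child of a given parent, together with its score. For this, take one piece for each unlisted child, equal to that child's noise term on its box and $+\infty$ elsewhere.

Keep one such candidate for every promising parent. Repeatedly list the best candidate and replace it by the next one from the same parent. Stop when no candidate is within $\beta_k$ of the first listed score. This finds all promising prefixes with $k$ blocks using at most $n_{k-1}+n_k$ optimization calls.

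Now condition on $\theta^{k+1},\dots,\theta^\ell$. Apply the second inequality of Lemma 5 to prefixes with $k$ blocks, at scale $SH^{\ell-k}$, and sum over these prefixes. This gives

$$\mathbb E n_k\le\mathbb E\exp\Big(\frac{N\beta_k}{SH^{\ell-k}}\Big)\le\mathbb E\exp\Big(\frac{N\|\theta\|_1}H\Big)=\Big(1-\frac1{2N}\Big)^{-N}\le2.$$

Summing over $k$ completes the proof. ∎

### 4.6 Bounding the Regret and the Violation

**Proof of Theorem 2.** Lemma 7 gives the statement about calls.

(i) Let $\Lambda_t(w)$ be the minimum of $\sum_{s\le t}f_s$ over the points of $\mathcal X_w$ at which all constraints of periods $1,\dots,t$ vanish. Set it to $+\infty$ if there are none. Given the past, the address of $x_t$ has law $p_{\Lambda_{t-1}}$ at scale $S_t$.

Let $\lambda(w)=\min_{\mathcal X_w}f_t$, with $\lambda(w)=0$ if $\mathcal X_w$ is empty. Then $\Lambda_t\ge\Lambda_{t-1}+\lambda$, and $\lambda\ge f_t(x_t)-1/T$ at the address of $x_t$. If $\chi_t=1$, some constraint is positive on the whole of $\mathcal X_w$ for that address, so $\Lambda_t$ is infinite there.

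Since $S_t\ge S_1\ge4N$, we may apply Lemma 6(a) and then Lemma 6(b). Writing $\mathbb E_t$ for expectation given the past,

$$\Phi_{S_t}(\Lambda_t)-\Phi_{S_t}(\Lambda_{t-1})\ge\mathbb E_tf_t(x_t)-\frac1T-\frac{12N}{S_1}+\frac{S_t}{2N}\,\mathbb E_t\chi_t.$$

The last term equals $2W\,\mathbb E_t(S_{t+1}-S_t)$. By (7), half of it pays for changing the scale from $S_t$ to $S_{t+1}$. Summing over $t$ and using (7) at both ends gives

$$\mathfrak R_T+W\,\mathbb ES_{T+1}\le2WS_1+\frac{12NT}{S_1}+1.\tag{8}$$

The right side is at most $8NW+14\sqrt{NWT}+1$. Since also $\mathfrak R_T\le2T$ and $NW\le H^\ell$, the regret bound follows.

Next, $\mathfrak R_T\ge-2T$, so (8) gives $\mathbb ES_{T+1}/S_1\le8T$. By Jensen's inequality,

$$\mathbb E\sum_t\chi_t\le\frac{\log(8T)}{\log(1+1/(4NW))}\le8NW\log(8T).$$

The violation bound follows from $\max_ic_{it}(x_t)\le\chi_t+1/T$.

(ii) Fix $i\in\{0,\dots,I\}$ and put $S=192N$. Let

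$$\Lambda_t(w)=\min_{\mathcal X_w}\sum_{s\le t}\omega_{is}(h_s-o_s)^2.$$

Choose a point $x_w$ in each nonempty $\mathcal X_w$. Let $\bar o_{it}$ and $\mathrm{Var}_{it}$ be the mean and variance of $h_t(x_w)$ under $p_{\Lambda_{t-1}}$, and set

$$\lambda(w)=\omega_{it}\big[(h_t(x_w)-o_t)^2-(\bar o_{it}-o_t)^2\big],$$

with $\lambda(w)=0$ if $\mathcal X_w$ is empty. Under $p_{\Lambda_{t-1}}$ we have $\mathbb E\lambda=\omega_{it}\mathrm{Var}_{it}$ and $\mathbb E\lambda^2\le16\,\omega_{it}\mathrm{Var}_{it}$. Also $|\lambda|\le4$. Lemma 6(a) therefore gives $\Phi_S(\Lambda_{t-1}+\lambda)\ge\Phi_S(\Lambda_{t-1})$.

The losses are 4-Lipschitz, so

$$\Lambda_t\ge\Lambda_{t-1}+\lambda+\omega_{it}(\bar o_{it}-o_t)^2-4/T.$$

Summing over $t$ and using (7), we obtain the deterministic bound

$$\sum_t\omega_{it}(\bar o_{it}-o_t)^2\le\sum_t\omega_{it}(h_t(x^*)-o_t)^2+192NW+4.\tag{9}$$

Each $\hat o_{it}$ is within $1/T$ of an empirical average with mean $\bar o_{it}$ and variance at most $1/((I+1)T^2)$. Thus $\mathbb E\max_i|\hat o_{it}-\bar o_{it}|\le2/T$. Replacing $\bar o_{it}$ by $\hat o_{it}$ in (9), simultaneously for all $i$, adds an error of expectation at most $8$.

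The last step is the standard argument for specialists [17]. We have $e^{\omega u}\le1+\omega(e^u-1)$ for $\omega\in[0,1]$, and $u\mapsto e^{-(u-o_t)^2/8}$ is concave on $[-1,1]$. Hence

$$\sum_iv_{i,t+1}-\sum_iv_{it}\le\sum_iv_{it}\omega_{it}\big(e^{\Delta_{it}/8}-1\big)\le0.$$

It follows that $\sum_t\omega_{it}\Delta_{it}\le8\log(I+1)$ for every $i$. Since $h_t(x_t)=\hat o_t$,

$$\mathbb E\max_{0\le i\le I}\sum_t\omega_{it}\big[(h_t(x_t)-o_t)^2-(h_t(x^*)-o_t)^2\big]\le192NW+12+8\log(I+1).$$

The index $i=0$ bounds $\mathfrak R_T$. The other indices bound $\mathfrak V_T$, because $x^*$ is feasible for (1). ∎

## 5 Applications

### 5.1 Minimax Oracles and Moreau Envelopes

The offline problem solved in [1] is an optimization call. Its perturbation $R$ is linear, and $F$ is the maximum over $y$ of the regularized Lagrangian. Changing the dual regularizer or the bound on the multipliers changes only $F$. Evaluating a Moreau envelope of the accumulated objective, or projecting onto the non-convex feasible set, uses a convex quadratic $R$.

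All these calls have one piece. Theorem 1 applies to every learner that combines them within its budget and chooses $x_t$ before seeing the losses of period $t$. The three improvements proposed in [1] therefore cannot bring the violation exponent below $1/2$. The same remains true if the solver also accepts sparsity penalties or $o(d\log T)$ auxiliary binary variables in the perturbation.

### 5.2 Source Identification

In pollutant source identification, $x$ describes the source, $h_t(x)$ is the concentration predicted at the next sensor, and $o_t$ is the measured concentration. If the forward model is bounded and Lipschitz on a parameter box, rescaling gives a sensing problem. The weights $\omega_{it}$ can impose a separate squared-error budget on each group of sensors.

For $\ell=1$, Algorithm 2 has regret and violation $O(d^2\log^2(dT)+\log(I+1))$ against the solution of (1), for arbitrary bounded measurements. The exponential-loss constraint used in the experiments of [1] is not a weighted square loss, and this guarantee does not cover it.

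## 6 Conclusion

For zero-budget and sensing problems, the rate attainable from an offline global solver is governed by the number of convex pieces in the perturbation. With $T^{o(d)}$ pieces, the optimal exponent is $1/2$ already for pure feasibility and for unconstrained regression. With $T^{\Omega(d)}$ pieces, the corresponding rates are polylogarithmic in $T$.

Two questions remain open. Our lower bound uses non-smooth functions in a dimension that is a small power of $T$, and we do not know the exponent for smooth constraints or in polylogarithmic dimension. We also do not know the best power of $d$ attainable with $T^{ad}$ pieces as $a$ tends to zero.

## Appendix A: Proof of Lemma 2

Fix $k$ and condition on $Z_1,\dots,Z_{k-1}$. Fix a node $u$ of depth $k-1$, a query set $K\in\mathcal K$, a label $j$ and a sign. Write

$$r=r_k,\qquad\kappa=\kappa_k,\qquad A=(K\cap C_u)+B_r\subseteq B_1,\qquad\nu=\mu_k|A|.$$

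A point $z\in Z_k$ gives a child of $u$ that $K$ meets exactly when $z\in A$. We may attach an independent label and sign to every draw at level $k$, and use them for the corresponding child of $u$ if that child exists.

For a binomial variable $X$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence

$$\mathbb P\big(X>2\mathbb EX+Q^2\big)\le e^{-Q^2}.\tag{10}$$

**Part (a).** Apply (10) to the number of draws in $A$, and to the number of these that have label $j$.

**Part (b).** Suppose $q^j\nu\ge Q^2$. Then $\nu\ge2$, and (4) gives $|A|\ge d^{\kappa d}|B_r|$. We first find $A'\subseteq A$ with $|A'|\ge|A|/5$ such that every kept point of $A'$ gives a heavy child.

*Case $k=n$.* Remove from $A$ the $r$-neighborhoods of all pieces of diameter at most $10r$. The removed volume is at most $P\,11^d|B_r|\le|A|/2$. Let $A'$ be what remains.

*Case $k<n$.* The cell $C_u$ lies in a ball of radius $\rho r$. Apply Lemma 1 with $D=\kappa d/4$ to the intersection of $C_u$ with each piece of $K$ that meets it. Since $\rho\le d$ and $P\le d^{\kappa d/4}$, the exceptional sets have total volume at most

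$$P\,3^d\rho^{\kappa d/4}|B_r|\le3^dd^{\kappa d/2}|B_r|\le|A|/20.$$

By (2), the set $(K\cap C_u)+B_{r^-}$ has volume at least $(1-1/d)^d|A|\ge|A|/4$. Let $A'$ be this set minus the exceptional sets. For $z\in A'$, Lemma 1 with $r'=r_{k+1}$ gives

$$V_{r_{k+1}}\big(K\cap C_u\cap B(z,r)\big)\ge(d^\zeta/2)^{\kappa d/4}\ge d^{2\kappa_{k+1}d}.$$

By (4), the corresponding child has $\nu_K\ge d^{\kappa_{k+1}d}\ge e^d$, so it is heavy.

It remains to account for discarded draws. Let $A^+=A+B_{4r}$. By (2), $|A^+|\le5^d|A|$. By (10), at most $3\cdot5^d\nu$ draws fall in $A^+$, except with probability $e^{-Q^2}$.

Expose the draws one at a time. Only earlier draws in $A^+$ can cause a point of $A$ to be discarded. As long as there are at most $3\cdot5^d\nu$ of them, the volume they exclude is at most

$$3\cdot5^d\nu\,|B_{4r}|\le6\cdot20^dd^{-\kappa d}|A|\le|A|/10.$$

The next draw is then a kept point of $A'$ with the required label and sign with conditional probability at least $q^j|A|/(20|B_1|)$. There are $\mu_k|B_1|$ draws. The probability that no such child appears is therefore at most

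$$e^{-Q^2}+e^{-q^j\nu/20}\le2e^{-Q^2/20}.$$

The tree has at most $\exp(O(n^2d\log d))\le e^{d^2}$ nodes. A union bound over levels, nodes, query sets, labels and signs bounds the total failure probability by

$$n\,e^{d^2}e^{2Q}\cdot2m\cdot4e^{-Q^2/20}\le e^{-Q}.\qquad∎$$
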